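\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\M}{\mathsf{M}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\CG}{\mathsf{C}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Least dissipation for erasing information with periodic incompressible flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The loss of mutual information between the initial and final positions of a diffusing tracer measures mixing without reference to a pattern. Its maximum at fixed viscous dissipation is known for planar linear flows with one adjustable rate. We determine its supremum over all smooth, spatially periodic, incompressible planar flows. At every diffusivity, duration and dissipation, the information erased in excess of free diffusion is at most that erased by the optimal pure shear, which we give in closed form. Hierarchical laminates approach this bound when their period is large compared with the diffusion length. In three dimensions we find the exact law for all linear flows, and for periodic flows in the limit of weak diffusion. There the optimal linear protocols solve the Toda lattice, form a continuum, and include protocols that break time-reversal symmetry. At any diffusivity, the least dissipation per unit volume with which periodic flows of unrestricted period can erase $\Delta I\gg1$ nats in time $T$ is asymptotic to $4\eta\,\Delta I^2/T$ in two dimensions and $3\eta\,\Delta I^2/T$ in three, where $\eta$ is the viscosity.
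\end{abstract}

\maketitle

A viscous fluid that is stirred and then unstirred returns to its initial state, apart from the blur left by diffusion \cite{Heller}. Stirring thus destroys no information by itself. It amplifies the effect of molecular noise \cite{Villermaux,Aref}, and this amplification is paid for by viscous dissipation. It is natural to ask how much information a given amount of energy can erase in a given time, when the flow may be chosen freely.

Mixing is usually measured on a prescribed pattern \cite{LTD}. At bounded enstrophy the scale of the pattern decays at most exponentially \cite{CDL,Seis13,IKX}, exponential decay is possible \cite{ACM}, and related bounds hold with diffusion \cite{Seis20}. These results identify scaling laws. Ruelle's inequality \cite{Ruelle}, recently extended to Sobolev flows \cite{BCJ}, limits the production of entropy, but only at infinite time and without noise. Shi, Golestanian and Vilfan proposed the mutual information between the initial and final positions of a tracer as a measure that needs no pattern \cite{SGV,SHVG}. In free space, an incompressible drift can only increase the entropy of a point source \cite{HRR}. Cocconi, Shi and Vilfan \cite{CSV} maximised this increase for planar flows $\bv=\omega(t)\M\br$ with a fixed matrix $\M$, and found that the best rate at fixed dissipation is an elliptic sine. They interpreted the result as a minimum cost of erasure, and asked about independently varying matrix elements, periodic systems, three dimensions, and optima that break time-reversal symmetry. Their calculation relies on the propagator being Gaussian. It therefore leaves open whether a flow that folds the tracer cloud, or has structure at the diffusion length, can do better.

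Here we prove that no periodic planar flow does better, at any diffusivity, and that periodic flows can come arbitrarily close. In three dimensions we solve the problem exactly for linear flows and in the limit of weak diffusion, and we obtain the sharp leading-order cost at arbitrary diffusivity.

\paragraph*{General framework ---}
Let $d\in\{2,3\}$. By a \emph{periodic flow} we mean a smooth divergence-free field $\bv$ on $\mathbb R^d\times[0,T]$ that is periodic in space with respect to some fixed lattice. Any such field is a Stokes flow for a suitable body force. We write $\langle\cdot\rangle$ for the average over a cell, $\M_{ij}=\partial_jv_i$, and $\St=(\M+\M^T)/2$. The dissipation per unit volume and its dimensionless form are\footnote{The two expressions in the definition of $\sigma$ in Ref.~\cite{CSV} differ by a factor of two. We follow the second, which is the one used there to parametrise the elliptic protocol.}
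\begin{equation}\label{eq:W}
\sigma=2\eta\int_0^T dt\,\langle|\St|^2\rangle ,\qquad W[\bv]=\frac{\sigma T}{\eta},
\end{equation}
where $|\cdot|$ is the Frobenius norm. A tracer starts uniformly in one cell and moves in $\mathbb R^d$ according to $d\br_t=\bv(\br_t,t)\,dt+\sqrt{2D}\,d\mathbf B_t$, with $D>0$. With $h$ the differential entropy, the information erased in excess of free diffusion is
\begin{equation}\label{eq:DI}
\Delta I=h(\br_T|\br_0)-\frac d2\ln(4\pi eDT).
\end{equation}
We use the same definitions for \emph{linear flows} $\bv=\M(t)\br$, with $\M(t)$ traceless and square integrable. For these, Eq.~\eqref{eq:DI} is the mixing efficiency of Ref.~\cite{CSV}. If positions are recorded modulo the lattice, the conditional entropy can only decrease. On a torus of volume $V$ we therefore have $I[\br_T;\br_0]\ge\ln[V/(4\pi eDT)^{d/2}]-\Delta I$, so an upper bound on $\Delta I$ is a lower bound on the information that survives.

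Both $W[\bv]$ and $\Delta I$ are independent of the units of length and time. \emph{In all proofs we set $T=1$.}

Let $p_t(\bx,\by)$ be the density of $\br_t=\by$ given $\br_0=\bx$. Incompressibility gives $\int p_t\,d\bx=1$. For a function of $(\bx,\by)$ that is invariant under joint lattice translations, integrating over $\by$ and averaging over $\bx$ is the same as integrating over $\bx$ and averaging over $\by$. We use this exchange freely. Girsanov's formula writes the ratio of $p_t$ to the heat kernel as an expectation over a Brownian bridge. It shows that this ratio, its reciprocal and its derivatives are $O(e^{C|\bx-\by|})$, locally uniformly in $t>0$, which justifies the differentiations and integrations by parts below.

The role of the inverse covariance will be played by the local Fisher matrix
\begin{equation}
\J(\by,t)=2D\int d\bx\;p_t\,\mathbf g\mathbf g^T,\qquad \mathbf g=\nabla_{\by}\ln p_t ,
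\end{equation}
which is smooth, periodic and positive semidefinite. It gives the rate of entropy production,
\begin{equation}\label{eq:deBruijn}
\frac{d}{dt}h(\br_t|\br_0)=\tfrac12\langle\Tr\J\rangle .
\end{equation}
Its evolution follows from a pointwise matrix version of the calculation behind the concavity of entropy power \cite{Costa,Villani}. Put $\mathcal D=\partial_t+\bv\cdot\nabla-D\nabla^2$ and $\mathcal D'=\mathcal D-2D\,\mathbf g\cdot\nabla$, both acting on $\by$. From $\mathcal Dp=0$ we get $\mathcal D(pf)=p\,\mathcal D'f$ for any $f$, and $\mathcal D'\mathbf g=-\M^T\mathbf g$. Hence
\[
\mathcal D\J=-\M^T\J-\J\M-4D^2\int d\bx\;p\,(\nabla\mathbf g)^2 .
\]
Differentiating $\int p\,d\bx=1$ twice gives $2D\int p\,\nabla\mathbf g\,d\bx=-\J$. The mean square of a random symmetric matrix dominates the square of its mean, so in the sense of quadratic forms
\begin{equation}\label{eq:Riccati}
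(\partial_t+\bv\cdot\nabla-D\nabla^2)\J\le-\M^T\J-\J\M-\J^2 .
\end{equation}
For a linear flow with covariance $\Sigma$, the matrix $\J=2D\Sigma^{-1}$ satisfies this with equality. In general, let $L=\max|\St|$ and let $\Lambda(t)$ be the maximum over $\by$ of the top eigenvalue of $\J$. Evaluating Eq.~\eqref{eq:Riccati} at the maximum gives $\dot\Lambda\le2L\Lambda-\Lambda^2$ almost everywhere. Comparison with $2L+1/(t-\epsilon)$ and the limit $\epsilon\to0$ yield
\begin{equation}\label{eq:apriori}
0\le\J\le(2L+1/t)\,\Id .
\end{equation}

The problem becomes local when diffusion is weak. Let $\phi_t$ be the flow map of $\bv$, with $\F=\nabla\phi_t$ and $\CG=\F^T\F$. For a fixed periodic flow (Appendix~\ref{a:weak}),
\begin{equation}\label{eq:weak}
\lim_{D\to0}\Delta I=\Big\langle\frac12\ln\det\int_0^1dt\,\CG^{-1}\Big\rangle,\qquad
W[\bv]=\Big\langle\frac12\int_0^1dt\,\Tr\big[(\CG^{-1}\dot\CG)^2\big]\Big\rangle .
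\end{equation}
The quantities being averaged are the efficiency and the dissipation of the linear flow $\M(\phi_t(\bx),t)$ seen along one trajectory. The error in this limit depends on the flow, so Eq.~\eqref{eq:weak} gives no bound on the optimum at a given $D$.

\paragraph*{Optimal protocol in two dimensions ---}
Let $K=K(m)$ and $E=E(m)$ be the complete elliptic integrals with parameter $0\le m<1$ \cite{AS}. Define $\Phi_2$ by
\begin{equation}\label{eq:Phi2}
W=16K(K-E),\qquad \Phi_2(W)=\ln\left[\frac{2E}{(1-m)K}-1\right].
\end{equation}
The first expression increases from $0$ to $\infty$, so $\Phi_2$ is well defined and continuous on $[0,\infty)$.

\begin{theorem}\label{t:2d}
Let $d=2$ and $D,T,W>0$. Every periodic flow with $W[\bv]\le W$ satisfies
\[
\Delta I\le\Phi_2(W).
\]
The supremum of $\Delta I$ over these flows, with the period unrestricted, equals $\Phi_2(W)$. For a fixed lattice the supremum tends to $\Phi_2(W)$ as $D\to0$.
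\end{theorem}

We prove the inequality now and its tightness later. The difficulty is the Laplacian in Eq.~\eqref{eq:Riccati}, which averages $\J$ over fluid elements with different histories. This averaging is harmless only for convex functions of $\J$. Yet even for a Gaussian cloud at rest, the entropy still to be produced, $\frac12\ln\det[\Id+(1-t)\J]$, is concave. We therefore construct a convex functional on the first half of the protocol only. We apply it also to the reversed flow, and join the two halves at the midpoint.

Our reference is the optimal pure shear of Ref.~\cite{CSV},
\begin{equation}\label{eq:ref}
\M_*=\diag(-s,s),\qquad s(t)=2K\sqrt m\,\sn(2Kt\,|\,m),
\end{equation}
which satisfies $s(1-t)=s(t)$. Denote its Fisher matrix by $\diag(k_1,k_2)$, and put $\tau_*=k_1+k_2$ and $\delta_*=k_1k_2$. The following facts are proved in Appendix~\ref{a:ref}.

\begin{lemma}\label{l:ref}
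The protocol \eqref{eq:ref} has dissipation $4\int_0^1s^2dt=W$ and efficiency $\Phi_2(W)=:\ln Z$. Moreover $k_i=1/t+O(1)$ as $t\to0$. There are a constant $\mu>0$ and smooth functions $a,b$ on $(0,\frac12]$ such that:
\begin{enumerate}
\item[(i)] $a(k_1-k_2)=\mu s$ and $0<ak_i-b\le\frac12$;
\item[(ii)] $\mu/2\le a\le\mu$, so that $A=a-a^2/\mu$ and $B=4a^2/\mu-2a$ are non-negative;
\item[(iii)] $\dot a+b+\frac12=2A\tau_*$ and $\dot b=-B\delta_*$;
\item[(iv)] $b>0$ for $t<\frac12$, while at $t=\frac12$ one has $b=0$, $a\tau_*=\frac12$ and $2aZ\delta_*=1$.
\end{enumerate}
\end{lemma}

For $0<t<\frac12$ set
\[
\varphi_t(j)=a\hat\jmath-b\ln\hat\jmath,\qquad \hat\jmath=\max(j,b/a).
\]
This function is $C^1$ in $(t,j)$, and it is convex and non-decreasing in $j$. It obeys
\begin{equation}\label{eq:phi}
\partial_t\varphi_t=\dot a\hat\jmath-\dot b\ln\hat\jmath,\qquad
j\varphi_t'=a\hat\jmath-b,\qquad j^2\varphi_t'=a\hat\jmath^{\,2}-b\hat\jmath .
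\end{equation}
Let $\pm\lambda(\by,t)$, with $\lambda\ge0$, be the eigenvalues of $\St$ for the given periodic flow. Put $H(t)=h(\br_t|\br_0)-\ln(4\pi eD)$ and
\begin{equation}
\mathcal L(t)=H(t)+\langle\Tr\varphi_t(\J)\rangle-\mu\int_0^tdt'\,\langle\lambda^2\rangle .
\end{equation}
Let $\mathcal L_*$ be the same quantity for the reference, for which $H_*=-\frac12\ln\delta_*$. We claim that $\mathcal L\le\mathcal L_*$.

The map $\J\mapsto\Tr\varphi_t(\J)$ is convex and $C^1$, with gradient $\varphi_t'(\J)\ge0$. We may therefore contract Eq.~\eqref{eq:Riccati} with $\varphi_t'(\J)$ and average. The advective term vanishes. For any shift $\mathbf e$, convexity gives
\[
\big\langle\Tr\varphi_t'(\J)\,[\J(\cdot+\mathbf e)-\J]\big\rangle\le\big\langle\Tr\varphi_t(\J(\cdot+\mathbf e))-\Tr\varphi_t(\J)\big\rangle=0 .
\]
Taking second differences shows that $\langle\Tr\varphi_t'(\J)\nabla^2\J\rangle\le0$.

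Let $\hat\J$ be obtained from $\J$ by replacing each eigenvalue $j$ with $\hat\jmath$, and let $\tau,\delta$ be its trace and determinant. Since $\St$ is traceless, the stretching term equals $-2a\Tr(\hat\J\St)$, which is at most $2a\lambda\sqrt{\tau^2-4\delta}$. Using Eqs.~\eqref{eq:deBruijn} and \eqref{eq:phi} together with $\Tr\J\le\tau$, we find
\begin{align}
\dot{\mathcal L}&\le\Big\langle(\dot a+b+\tfrac12)\tau-\dot b\ln\delta-a(\tau^2-2\delta)+2a\lambda\sqrt{\tau^2-4\delta}-\mu\lambda^2\Big\rangle\nonumber\\
&\le\big\langle A(2\tau_*\tau-\tau^2)+B(\delta_*\ln\delta-\delta)\big\rangle\nonumber\\
&\le A\tau_*^2+B(\delta_*\ln\delta_*-\delta_*).\label{eq:key}
\end{align}
The second line maximises over $\lambda$ and uses (iii). The third maximises separately over $\tau$ and $\delta$ and uses (ii). By (i), every step is an equality for the reference. Thus $\dot{\mathcal L}\le\dot{\mathcal L}_*$.

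As $t\to0$, the mean square displacement is $4Dt(1+o(1))$. Gaussians maximise entropy at given second moments, so $H\le\ln t+o(1)=H_*+o(1)$. With $\bar\jmath=2L+1/t$, Eq.~\eqref{eq:apriori} and convexity give, for any eigenvalue $j$ of $\J$,
\[
\varphi_t(j)-\varphi_t(k_i)\le\varphi_t'(\bar\jmath)\,(\bar\jmath-k_i)=O(t).
\]
Here we used $\bar\jmath-k_i=O(1)$ and $a\bar\jmath-b=O(1)$, which follow from Lemma~\ref{l:ref}. Hence $\limsup_{t\to0}(\mathcal L-\mathcal L_*)\le0$, and the claim follows.

As $t\to\frac12$ we have $\varphi_t(j)\to aj$, uniformly for bounded $j\ge0$. With $H$, $\J$ and $a$ now evaluated at $t=\frac12$, property (iv) gives
\begin{equation}\label{eq:half}
H+a\langle\Tr\J\rangle\le\tfrac12\ln(2aZ)+\tfrac12+\mu\int_0^{1/2}dt\,\big(\langle\lambda^2\rangle-s^2\big).
\end{equation}

We mark with a tilde the quantities belonging to the reversed flow $-\bv(\cdot,1-t)$, which also obeys Eq.~\eqref{eq:half}. By the backward Kolmogorov equation, $\tilde p_{1/2}(\mathbf z,\by)$ is the density of $\br_1=\mathbf z$ given $\br_{1/2}=\by$. It follows that $h(\br_1|\br_{1/2})=\tilde H+\ln(4\pi eD)$. The chain rule and the Markov property then give
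\[
\Delta I=H+\tilde H+\ln(4\pi eD)-h(\br_{1/2}|\br_0,\br_1).
\]
Given both end points, the midpoint has a density proportional to $p_{1/2}(\bx,\by)\,\tilde p_{1/2}(\mathbf z,\by)$, with logarithmic gradient $\mathbf g+\tilde{\mathbf g}$. The cross term $\mathbf g\cdot\tilde{\mathbf g}$ has zero mean, because $\int\nabla_{\by}p\,d\bx=0$. The mean Fisher information of this density is therefore $\mathcal F/2D$, where $\mathcal F=\langle\Tr\J+\Tr\tilde\J\rangle$.

Stam's inequality \cite{Stam,DCT} states that a probability density $f$ on $\mathbb R^2$ has entropy at least $\ln\big(4\pi e/\!\int|\nabla f|^2/f\big)$. Together with Jensen's inequality, it yields
\[
\Delta I\le H+\tilde H+\ln(\mathcal F/2)\le H+\tilde H+a\mathcal F-1-\ln 2a .
\]
Inserting Eq.~\eqref{eq:half} for the two halves, we conclude that
\begin{equation}\label{eq:tangent}
\Delta I\le\Phi_2(W)+\frac\mu4\,\big(W[\bv]-W\big),
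\end{equation}
which proves the inequality in Theorem~\ref{t:2d}.

\paragraph*{Optimal protocols in three dimensions ---}
For $0\le m<1$ put $\rho=\sqrt{1-m+m^2}$ and $c=(2-m-\rho)/3$. Define $\Phi_3$ by
\begin{equation}\label{eq:Phi3}
W=6K\big[(2-m+\rho)K-3E\big],\qquad
\Phi_3(W)=\frac12\ln\frac{(E/K-c)^3}{2c(1-c)(1-m-c)} .
\end{equation}
Appendix~\ref{a:uni} shows that this defines an increasing concave function on $[0,\infty)$.

\begin{theorem}\label{t:3d}
Let $d=3$ and $T,W>0$, and consider flows with $W[\bv]\le W$.
\begin{enumerate}
\item[(a)] The maximum of $\Delta I$ over all linear flows is $\Phi_3(W)$. It is attained by a continuum of diagonal protocols. One of them is
\begin{equation}\label{eq:uni}
\M(t)=\omega(t)\diag(-2,1,1),\qquad \omega(t)=\frac{mK}{T}\,\frac{\sn\,\cn\,\dn}{\dn^2-c},
\end{equation}
with the Jacobi functions evaluated at $(Kt/T\,|\,m)$. Its dissipation rate is not symmetric about $T/2$.
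\item[(b)] The supremum over periodic flows of $\lim_{D\to0}\Delta I$ is $\Phi_3(W)$.
\item[(c)] For every $D>0$, the supremum over periodic flows of unrestricted period satisfies
\begin{equation}\label{eq:3duniform}
\Phi_3(W)\le\sup\Delta I\le\sqrt{W/3}+2W^{1/4}.
\end{equation}
The ratio of the two bounds tends to one as $W\to\infty$.
\end{enumerate}
\end{theorem}

Time reversal, $\M(t)\mapsto-\M(T-t)$, preserves both efficiency and dissipation. Part (a) thus exhibits, at every budget, a global optimum that does not share this symmetry, even up to rotations. We do not claim that every optimum breaks it.

To prove (a), we first reduce to diagonal protocols. This step holds in either dimension. The covariance obeys $\dot\Sigma=\M\Sigma+\Sigma\M^T+2D\Id$. Its ordered eigenvalues are absolutely continuous and satisfy $\dot\varsigma_i=2s_i\varsigma_i+2D$ almost everywhere, where the $s_i$ are the diagonal entries of $\St$ in a suitable orthonormal eigenbasis of $\Sigma$. Since $\sum s_i=0$ and $\sum s_i^2\le|\St|^2$, the protocol $\diag(s_i)$ gives the same $\det\Sigma$ at no greater cost. We may therefore take $\M=\diag\dot{\bm\Gamma}$ with $\sum\Gamma_i=0$, for which
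\begin{equation}\label{eq:diag}
\Delta I=\frac12\sum_i\ln\int_0^1dt\,e^{-2\Gamma_i},\qquad W[\bv]=2\int_0^1dt\,|\dot{\bm\Gamma}|^2 .
\end{equation}
Both expressions are unchanged when a constant zero-sum vector is added to $\bm\Gamma$.

A maximiser exists because $H^1(0,1)$ embeds compactly in $C[0,1]$. It is a critical point of $\Delta I-\mu\int|\dot{\bm\Gamma}|^2$ for some $\mu\ge0$. Writing $y_i=e^{-2\Gamma_i}/\int e^{-2\Gamma_i}$, we get $2\mu\ddot\Gamma_i=y_i-\frac13\sum_jy_j$. If $\mu=0$, then $\bm\Gamma$ is constant and $\Delta I=0$, whereas any non-constant $\bm\Gamma$ has $\Delta I>0$ by Jensen's inequality. So $\mu>0$, every maximiser uses the full budget, and $\dot{\bm\Gamma}$ vanishes at both ends.

The variables $z_i=y_i/(3\mu)$ have a constant product $\nu^3$. Write $z_i=\nu e^{q_i-q_{i+1}}$, with indices modulo three and $\sum q_i=0$. The equations become
\begin{equation}\label{eq:Toda}
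\ddot q_i=z_{i-1}-z_i,\qquad \dot{\mathbf q}(0)=\dot{\mathbf q}(1)=0 .
\end{equation}
This is the periodic Toda lattice, with momenta $\pi_i=\dot q_i$. Integrating Eq.~\eqref{eq:Toda} shows that $X=\int_0^1z_i\,dt$ does not depend on $i$, and
\begin{equation}\label{eq:Todavalues}
\Delta I=\tfrac32\ln(X/\nu),\qquad W[\bv]=\tfrac32\int_0^1dt\,|\dot{\mathbf q}|^2,\qquad \mu=\frac1{3X}.
\end{equation}

The energy $\frac12|\bm\pi|^2+\sum z_i$ Poisson commutes with the cubic integral \cite{Henon,Flaschka}
\[
\tfrac13\sum_i\pi_i^3+\sum_iz_i(\pi_i+\pi_{i+1}).
\]
The Hamiltonian flow of this integral, with parameter $\theta$, maps solutions of the Toda equations to solutions. It conserves energy and total momentum, and so exists for all $\theta$. It also preserves the set $\bm\pi=0$, on which it reduces to the Volterra lattice \cite{KvM},
\begin{equation}\label{eq:Volterra}
\partial_\theta\ln z_i=z_{i-1}-z_{i+1}.
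\end{equation}
Our maximiser therefore belongs to a family of solutions of Eq.~\eqref{eq:Toda}, boundary conditions included.

The action $\int_0^1(\frac12|\dot{\mathbf q}|^2-\sum z_i)\,dt$ is constant along this family, because its first variation is a boundary term proportional to $\dot{\mathbf q}$. The energy is constant too. Hence $\int|\dot{\mathbf q}|^2$ and $X$ are separately constant, and by Eq.~\eqref{eq:Todavalues} \emph{every member of the family is optimal}.

The $z_i(0)$ are not all equal, since the solution is not constant. The positive triples with the same sum and product then form a closed curve, on which the field \eqref{eq:Volterra} does not vanish. The initial data thus traverse the whole curve. This gives a continuum of optima, distinguished by $\ddot{\bm\Gamma}(0)$. The curve contains a point with $z_2=z_3$, and this equality persists in time. In Appendix~\ref{a:uni} we integrate this case and obtain Eqs.~\eqref{eq:Phi3} and \eqref{eq:uni}. Finally,
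\[
\dot\omega(0)=\frac{mK^2}{1-c},\qquad \dot\omega(1)=-\frac{mK^2(1-m)}{1-m-c}.
\]
These differ in magnitude because $mc>0$. As $\omega$ vanishes at both ends, $\omega^2$ is not symmetric. This proves (a).

The upper bound in (b) follows from Eq.~\eqref{eq:weak}: apply (a) to each trajectory and use the concavity of $\Phi_3$. The upper bound in (c) needs a different argument, given in Appendix~\ref{a:uniform}. There we follow the entropy of a blurred tracer and average over the blurring scale. At most scales a flow of finite dissipation is nearly linear.

\paragraph*{Tightness of the bounds ---}
The optimal protocols found above are irrotational. In contrast, a periodic flow has $\langle|\M-\St|^2\rangle=\langle|\St|^2\rangle$, so it cannot strain the fluid without also rotating it. However, Eq.~\eqref{eq:weak} involves only $\CG$. Rotation is harmless provided the axes of strain turn with the material, and this can be arranged almost everywhere at once.

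\begin{lemma}\label{l:lam}
Let $\bm\Gamma:[0,1]\to\mathbb R^d$ be smooth, with $\sum\Gamma_i=0$ and $\bm\Gamma(0)=0$. For any lattice there is a sequence of periodic flows with uniformly bounded velocity gradients and the following property. Outside a set of $\bx$ whose volume fraction tends to zero,
\[
\CG(\bx,t)=\mathsf O(\bx)^T\,e^{2\diag\bm\Gamma(t)}\,\mathsf O(\bx)+o(1).
\]
Here $\mathsf O(\bx)$ is a time-independent rotation, and the error tends to zero in $C^1[0,1]$, uniformly in $\bx$.
\end{lemma}

The proof, in Appendix~\ref{a:lam}, uses layers within layers of simple shear. By Eq.~\eqref{eq:weak}, the dissipation and the weak-diffusion efficiency of these flows converge to the values \eqref{eq:diag}. The exceptional set does not contribute in the limit, since the gradients are bounded.

Apply the lemma to the protocol \eqref{eq:ref} or \eqref{eq:uni} with a budget $W'<W$, and let $W'\to W$. We obtain periodic flows with $W[\bv]\le W$ for which $\lim_{D\to0}\Delta I$ is arbitrarily close to $\Phi_d(W)$. Enlarging the period at fixed $D$ is equivalent to lowering $D$ at fixed period. This proves all the lower bounds in Theorems~\ref{t:2d} and \ref{t:3d}.

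The same argument settles the planar problem with independently varying matrix elements. Any linear flow can be replaced by a diagonal one, and then approximated by smooth protocols and by laminates. Its efficiency therefore cannot exceed $\Phi_2(W)$.

\paragraph*{Bounds on the energetic cost ---}
As $m\to1$ we have $E\to1$, $1-m\sim16e^{-2K}$ and $c\sim(1-m)/2$. For large $W$ this gives
\begin{equation}
\Phi_2(W)=\tfrac12\sqrt W-\tfrac12\ln W+O(1),\qquad
\Phi_3(W)=\sqrt{W/3}-\tfrac34\ln W+O(1),
\end{equation}
and the last assertion of Theorem~\ref{t:3d} follows.

Fix $D$ and $T$, and let $\sigma_{\min}$ be the infimum of $\sigma$ over periodic flows, of any period, that erase at least $\Delta I$ nats. Equation~\eqref{eq:tangent} and tightness show that $\Phi_2$ is strictly increasing. In two dimensions we therefore have, exactly,
\begin{equation}\label{eq:cost2}
\sigma_{\min}=\frac{\eta}{T}\,\Phi_2^{-1}(\Delta I).
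\end{equation}
This crosses over from $2\pi^2\eta\,\Delta I/T$ at small $\Delta I$ to $4\eta\,\Delta I^2/T$ at large $\Delta I$. In three dimensions, Eq.~\eqref{eq:3duniform} gives
\begin{equation}\label{eq:cost3}
\sigma_{\min}=\frac{3\eta\,\Delta I^2}{T}\left[1+O(\Delta I^{-1/2})\right]\qquad(\Delta I\to\infty),
\end{equation}
with an absolute constant in the error term.

\paragraph*{Conclusion ---}
The elliptic protocol was derived in Ref.~\cite{CSV} within a family of flows with one adjustable rate. We have shown that its efficiency is the exact limit for all smooth periodic planar flows. Neither folding nor structure at the diffusion length improves on it, and periodicity carries no penalty once the period is large. The resulting cost of erasure, Eq.~\eqref{eq:cost2}, does not depend on the diffusivity. A third dimension lowers the cost of erasing many nats by one quarter, and makes the optimal protocol degenerate through the integrability of the Toda lattice.

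Two questions remain open. We have not proved that $\Delta I\le\Phi_3(W)$ for three-dimensional periodic flows at positive diffusivity, where our result is sharp only to leading order. Nor have we treated reflecting walls or flows driven from the boundary alone, for which the laminates used here are not available.

\begin{thebibliography}{99}
\bibitem{Heller} J. P. Heller, Am. J. Phys. \textbf{28}, 348 (1960).
\bibitem{Villermaux} E. Villermaux, Annu. Rev. Fluid Mech. \textbf{51}, 245 (2019).
\bibitem{Aref} H. Aref \emph{et al.}, Rev. Mod. Phys. \textbf{89}, 025007 (2017).
\bibitem{LTD} Z. Lin, J.-L. Thiffeault, and C. R. Doering, J. Fluid Mech. \textbf{675}, 465 (2011).
\bibitem{CDL} G. Crippa and C. De Lellis, J. Reine Angew. Math. \textbf{616}, 15 (2008).
\bibitem{Seis13} C. Seis, Maximal mixing by incompressible fluid flows, arXiv:1309.0556.
\bibitem{IKX} G. Iyer, A. Kiselev, and X. Xu, Lower bounds on the mix norm of passive scalars advected by incompressible enstrophy-constrained flows, arXiv:1310.2986.
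\bibitem{ACM} G. Alberti, G. Crippa, and A. L. Mazzucato, Exponential self-similar mixing by incompressible flows, arXiv:1605.02090.
\bibitem{Seis20} C. Seis, Bounds on the rate of enhanced dissipation, arXiv:2003.08794.
\bibitem{Ruelle} D. Ruelle, Bol. Soc. Bras. Mat. \textbf{9}, 83 (1978).
\bibitem{BCJ} E. Bru\'e, M. Colombo, and C. J. P. Johansson, Lyapunov exponents, entropy and mixing for DiPerna--Lions flows, arXiv:2510.02921.
\bibitem{SGV} Y. Shi, R. Golestanian, and A. Vilfan, Phys. Rev. Research \textbf{6}, L022050 (2024).
\bibitem{SHVG} Y. Shi, Y. Hosaka, A. Vilfan, and R. Golestanian, Mixing induced by microswimmers as probed by mutual information, arXiv:2607.01547.
\bibitem{HRR} E. Hess-Childs, R. Raqu\'epas, and K. Rowan, Divergence-free drifts decrease concentration, arXiv:2503.16723.
\bibitem{CSV} L. Cocconi, Y. Shi, and A. Vilfan, Information-optimal mixing at low Reynolds number, arXiv:2502.03567.
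\bibitem{Costa} M. H. M. Costa, IEEE Trans. Inf. Theory \textbf{31}, 751 (1985).
\bibitem{Villani} C. Villani, IEEE Trans. Inf. Theory \textbf{46}, 1695 (2000).
\bibitem{AS} M. Abramowitz and I. A. Stegun, \emph{Handbook of Mathematical Functions} (US Government Printing Office, 1968), Chaps.~16 and 17.
\bibitem{Stam} A. J. Stam, Inf. Control \textbf{2}, 101 (1959).
\bibitem{DCT} A. Dembo, T. M. Cover, and J. A. Thomas, IEEE Trans. Inf. Theory \textbf{37}, 1501 (1991).
\bibitem{Henon} M. H\'enon, Phys. Rev. B \textbf{9}, 1921 (1974).
\bibitem{Flaschka} H. Flaschka, Phys. Rev. B \textbf{9}, 1924 (1974).
\bibitem{KvM} M. Kac and P. van Moerbeke, Adv. Math. \textbf{16}, 160 (1975).
\bibitem{Dorronsoro} J. R. Dorronsoro, Proc. Am. Math. Soc. \textbf{95}, 21 (1985).
\bibitem{BJ} J. M. Ball and R. D. James, Arch. Ration. Mech. Anal. \textbf{100}, 13 (1987).
\bibitem{Bhatt} K. Bhattacharya, \emph{Microstructure of Martensite} (Oxford University Press, 2003).
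\bibitem{MS} S. M\"uller and V. \v{S}ver\'ak, J. Eur. Math. Soc. \textbf{1}, 393 (1999).
\end{thebibliography}

\section*{End Matters}
\appendix

\section{Derivation of Eq.~\eqref{eq:weak}}\label{a:weak}

Since $\dot\CG=2\F^T\St\F$, the matrix $\CG^{-1}\dot\CG$ is similar to $2\St$. The formula for $W[\bv]$ follows because $\phi_t$ preserves volume.

For a tracer started at $\bx$, put $\mathbf Y=(\br_1-\phi_1(\bx))/\sqrt{2D}$. Then $\Delta I=\langle h(\mathbf Y)\rangle-\frac d2\ln(2\pi e)$. By Taylor expansion and Gronwall's inequality, as $D\to0$ the vector $\mathbf Y$ converges in mean square, uniformly in $\bx$, to
\[
\mathbf Y_0=\F(1)\int_0^1\F(t)^{-1}d\mathbf B_t .
\]
This is a Gaussian vector whose covariance has determinant $\det\int_0^1\CG^{-1}dt$. Gaussians maximise entropy at given covariance, so $\limsup\langle h(\mathbf Y)\rangle\le\langle h(\mathbf Y_0)\rangle$.

For the converse, let $\bm\xi$ be an independent standard Gaussian vector. By de Bruijn's identity and the decrease of Fisher information under convolution \cite{DCT}, the difference $h(\mathbf Y+\sqrt\epsilon\,\bm\xi)-h(\mathbf Y)$ is at most $\epsilon/2$ times the Fisher information of $\mathbf Y$. The average of the latter is $\langle\Tr\J(\cdot,1)\rangle$, which by Eq.~\eqref{eq:apriori} is at most $d(2L+1)$ for every $D$.

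Next, $h(\mathbf Y+\sqrt\epsilon\,\bm\xi)-h(\sqrt\epsilon\,\bm\xi)$ is the mutual information between $\mathbf Y$ and $\mathbf Y+\sqrt\epsilon\,\bm\xi$. It is therefore non-negative and lower semicontinuous under convergence in law. Fatou's lemma and $h(\mathbf Y_0+\sqrt\epsilon\,\bm\xi)\ge h(\mathbf Y_0)$ give
\[
\liminf_{D\to0}\langle h(\mathbf Y)\rangle\ge\langle h(\mathbf Y_0)\rangle-\tfrac12\epsilon d(2L+1).
\]
It remains to let $\epsilon\to0$.

\section{Proof of Lemma~\ref{l:ref}}\label{a:ref}

Let $\gamma(t)=\int_{1/2}^ts\,dt'$, which is odd about $t=\frac12$. With the Jacobi functions evaluated at $2Kt$, differentiation confirms that
\[
e^{\pm\gamma}=\frac{\dn\mp\sqrt m\,\cn}{\sqrt{1-m}} .
\]
The mean of $\dn^2$ on $0\le t\le1$ is $E/K$, and that of $\cn\dn$ is zero. Hence $4\int_0^1s^2dt=16K(K-E)$ and
\[
Z=\int_0^1dt\,e^{\pm2\gamma}=\frac{2E}{(1-m)K}-1 .
\]
By Eq.~\eqref{eq:diag}, the efficiency is $\ln Z$.

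Define $P=Z^{-1}\int_0^te^{2\gamma}$ and $Q=Z^{-1}\int_0^te^{-2\gamma}$. Solving the covariance equation gives $k_1=\dot P/P$ and $k_2=\dot Q/Q$. Thus $k_i=1/t+O(1)$ and
\begin{equation}\label{eq:k}
\dot k_1=2sk_1-k_1^2,\qquad \dot k_2=-2sk_2-k_2^2 .
\end{equation}
Since $e^{-2\gamma}-e^{2\gamma}=4\sqrt m\,\cn\dn/(1-m)$ is proportional to $\dot s$, we have
\begin{equation}\label{eq:EL}
Q-P=2\mu s,\qquad \mu=\frac1{2K^2(1-m)Z}.
\end{equation}

Put $w=k_1-k_2$. Equation~\eqref{eq:k} gives $\dot w=\tau_*(2s-w)$, and $\tau_*$ is the logarithmic derivative of $U=PQ$. As $Uw=\dot PQ-P\dot Q$ vanishes at $t=0$,
\[
w(t)=\frac1{U(t)}\int_0^tdt'\,2s(t')\,\dot U(t').
\]
So $w$ is a weighted average of the past values of $2s$. On $(0,\frac12]$ the function $s$ is positive and strictly increasing, whence $0<w<2s$.

The weight is increasing, because $\ddot U=2\dot P\dot Q+2sUw>0$. The weighted mean of $t'/t$ is therefore at least $\frac12$. Also $s$ is concave, because $2\mu\ddot s=-2s(\dot P+\dot Q)$, and so $s(t')\ge s(t)\,t'/t$. It follows that
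\begin{equation}\label{eq:w}
s\le w<2s\qquad\text{on }(0,\tfrac12].
\end{equation}

Now define
\[
a=\frac{\mu s}{w},\qquad b=ak_1-\frac{1-P}2=ak_2-\frac{1-Q}2 .
\]
The two expressions for $b$ agree by Eq.~\eqref{eq:EL}. Property (i) is immediate, and (ii) follows from Eq.~\eqref{eq:w}, with $B>0$.

Differentiate both expressions for $b$, using Eq.~\eqref{eq:k}, $\dot P=k_1P$ and $\dot Q=k_2Q$. After eliminating $P$ and $Q$ we find
\[
\frac{\dot b}{k_1}=\dot a+b+\tfrac12+2as-2ak_1,\qquad
\frac{\dot b}{k_2}=\dot a+b+\tfrac12-2as-2ak_2 .
\]
Subtracting gives $\dot b=2a\delta_*(1-2s/w)$. Multiplying by $k_1$ and $k_2$ before subtracting gives $\dot a+b+\frac12=2a\tau_*(1-s/w)$. Since $s/w=a/\mu$, this is (iii).

At $t=\frac12$ we have $\dot P=\dot Q=1/Z$ and $P+Q=1$. Hence $a=ZPQ/2$, $ak_1=Q/2$, $ak_2=P/2$ and $\delta_*=1/(Z^2PQ)$. This gives the identities in (iv). Finally $\dot b<0$, so $b>0$ at earlier times.

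\section{The axisymmetric optimum}\label{a:uni}

Let $z_2=z_3=z$ and $z_1=\nu^3/z^2$ in Eq.~\eqref{eq:Toda}. Then $d^2\ln z/dt^2=\nu^3/z^2-z$, with first integral
\begin{equation}\label{eq:cubic}
\dot z^2=-2z^3+C_0z^2-\nu^3 .
\end{equation}
For a non-constant solution the cubic has one negative root and two positive roots, between which $z$ oscillates. The boundary conditions require a whole number $n$ of half oscillations. Stretching one of them over the entire interval preserves $\Delta I$ and divides the dissipation by $n^2$. Every maximiser uses the full budget, so $n=1$. After reversing time if necessary, $z$ is decreasing.

Map the three roots affinely to $0$, $1-m$ and $1$. The function $u=\dn^2(Kt\,|\,m)$ solves $\dot u^2=4K^2u(1-u)(u-1+m)$ and performs one half oscillation in unit time. Comparison of the leading coefficients gives
\[
z=2K^2\big[\dn^2(Kt\,|\,m)-c\big]
\]
for some $0<c<1-m$. Equation~\eqref{eq:cubic} has no linear term, so $c$ is the smaller critical point of $u(1-u)(u-1+m)$. This is $c=(2-m-\rho)/3$. The remaining coefficients and the mean of $z$ are
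\[
C_0=4K^2\rho,\qquad \nu^3=16K^6c(1-c)(1-m-c),\qquad X=2K(E-cK).
\]
The protocol is $\M=(\dot z/2z)\diag(2,-1,-1)$, which is Eq.~\eqref{eq:uni}. Its dissipation is $3\int_0^1(\dot z/z)^2dt=3(C_0-3X)$, and its efficiency is $\frac32\ln(X/\nu)$. These are the two expressions in Eq.~\eqref{eq:Phi3}.

Conversely, every $0<m<1$ gives a solution of Eq.~\eqref{eq:Toda}, and hence a critical point of $\Delta I-\mu W[\bv]/2$ with $\mu=1/(3X)$. Along this family, therefore, $d\Phi_3/dm=(6X)^{-1}dW/dm$. Also $W\to0$ as $m\to0$ and $W\to\infty$ as $m\to1$. It remains to show that $W$ and $X$ increase strictly with $m$. The budget then determines $m$, and $\Phi_3$ is increasing and concave.

Write $m_1=1-m$, $\vartheta=E/K$ and $\alpha=2-m+\rho=m_1/c$. The number $\vartheta$ is the mean of $\dn^2$, and also the mean of $m_1/\dn^2$. The Cauchy--Schwarz inequality thus gives $\vartheta\ge\sqrt{m_1}>m_1>c$. From $dK/dm=(E-m_1K)/(2mm_1)$ and $dE/dm=(E-K)/(2m)$ we obtain
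\begin{align}
\frac{mm_1}{3K^2}\frac{dW}{dm}&=2\alpha(\vartheta-m_1)-3(\vartheta^2-m_1)+2mm_1\frac{d\alpha}{dm},\label{eq:dW}\\
\frac{mm_1}{K^2}\frac{dX}{dm}&=\vartheta^2-m_1-2c(\vartheta-m_1)+mc\,\frac{m+\rho}{\rho}.\label{eq:dX}
\end{align}
In the second line we used $dc/dm=-c(m+\rho)/(2m_1\rho)$.

The right-hand side of Eq.~\eqref{eq:dW} increases with $\vartheta$ for $\vartheta<\alpha/3$, and the actual value of $\vartheta$ lies in this range because $W>0$. It therefore exceeds its value at $\vartheta=m_1$, which is $mm_1[1+(2m-1)/\rho]$. This is positive, since $\rho^2-(2m-1)^2=3mm_1$.

The right-hand side of Eq.~\eqref{eq:dX} increases with $\vartheta$ for $\vartheta>c$. At $\vartheta=\sqrt{m_1}$ it exceeds $c(1-\sqrt{m_1})^2$, and so it is positive too.

\section{Proof of the upper bound in Eq.~\eqref{eq:3duniform}}\label{a:uniform}

Fix $\zeta>0$ and put $R^2=2D(\zeta+1-t)$. With $\bm\xi$ an independent standard Gaussian vector, consider $\mathcal H(t)=h(\br_t+R\bm\xi\,|\,\br_0)$. We have $\mathcal H(0)=\frac32\ln[4\pi eD(1+\zeta)]$ and $\mathcal H(1)\ge h(\br_1|\br_0)$, so
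\begin{equation}\label{eq:blur}
\Delta I\le\tfrac32\ln(1+\zeta)+\int_0^1dt\,\dot{\mathcal H}.
\end{equation}
Let an overbar denote convolution in $\by$ with the Gaussian of covariance $R^2\Id$. The decrease of $R$ cancels diffusion exactly, leaving $\partial_t\bar p=-\nabla\cdot\overline{\bv p}$. Hence
\[
\dot{\mathcal H}=-\Big\langle\int d\bx\;\nabla\ln\bar p\cdot\overline{\bv p}\Big\rangle .
\]

For fixed $\by$, give $(\bx,\bm\xi)$ the joint density $p_t(\bx,\by+R\bm\xi)\,\mathcal N(\bm\xi)$, where $\mathcal N$ is the standard Gaussian density. Its marginals are $\bar p$ and $\mathcal N$. With $\mathbf f(\bm\xi)=\bv(\by+R\bm\xi,t)/R$, we have
\[
\nabla\ln\bar p=R^{-1}\,\mathbb E[\bm\xi|\bx],\qquad \overline{\bv p}=R\,\bar p\;\mathbb E[\mathbf f|\bx].
\]
Define an operator $\mathcal P$ on $L^2(\mathcal N)$ by $(f,\mathcal Pg)=\mathbb E\big[\mathbb E[f|\bx]\,\mathbb E[g|\bx]\big]$. It is self-adjoint, fixes constants, and satisfies $0\le\mathcal P\le1$. In this notation $\dot{\mathcal H}=-\langle\sum_i(\mathcal P\xi_i,f_i)\rangle$.

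Decompose $\mathbf f=\text{const}+\bar\M\bm\xi+\mathbf f^\perp$, where $\mathbf f^\perp$ is orthogonal to all affine functions. The symmetric matrix $\Theta_{ij}=(\mathcal P\xi_i,\xi_j)$ has eigenvalues $\theta_i\in[0,1]$. Since $\mathcal P^2\le\mathcal P$, the non-affine part of $\mathcal P\bm\xi$ has squared norm at most $\Tr(\Theta-\Theta^2)$. With $\Theta^\circ$ the traceless part of $\Theta$, it follows that
\[
-\sum_i(\mathcal P\xi_i,f_i)\le|\Theta^\circ|\,|\bar\St|+\sqrt{\Tr(\Theta-\Theta^2)}\;\|\mathbf f^\perp\| .
\]
In three dimensions we have the identity
\[
|\Theta^\circ|^2+\tfrac23\Tr(\Theta-\Theta^2)=\tfrac23\Big[1-\prod_i\theta_i-\prod_i(1-\theta_i)\Big],
\]
whose right-hand side is at most $\frac23$. The Cauchy--Schwarz inequality and $\langle|\bar\St|^2\rangle\le\langle|\St|^2\rangle$ then give
\begin{equation}\label{eq:flux}
\dot{\mathcal H}\le\Big(\tfrac23\langle|\St|^2\rangle+\langle\|\mathbf f^\perp\|^2\rangle\Big)^{1/2}.
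\end{equation}

The last term is controlled by a Gaussian form of Dorronsoro's square-function estimate \cite{Dorronsoro}. The function $e^{iR\mathbf k\cdot\bm\xi}$ has unit norm, and its affine part has squared norm $(1+u)e^{-u}$ with $u=R^2|\mathbf k|^2$. By Parseval's identity,
\[
\langle\|\mathbf f^\perp\|^2\rangle=\sum_{\mathbf k\ne0}|\mathbf k|^2|\hat\bv_{\mathbf k}|^2\,\frac{1-(1+u)e^{-u}}{u}.
\]
Since $\int_0^\infty[1-(1+u)e^{-u}]\,u^{-2}du=1$, we obtain at each time
\[
\int_0^\infty\frac{d(R^2)}{R^2}\,\langle\|\mathbf f^\perp\|^2\rangle=\langle|\M|^2\rangle=2\langle|\St|^2\rangle .
\]

Now average Eq.~\eqref{eq:blur} over $0<\zeta<e^N-1$ with the probability measure $d\zeta/[N(1+\zeta)]$. At fixed $t$ we have $d\zeta/(1+\zeta)\le d(R^2)/R^2$. The average of $\langle\|\mathbf f^\perp\|^2\rangle$ is thus at most $2\langle|\St|^2\rangle/N$. Equation~\eqref{eq:flux} and the concavity of the square root yield
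\[
\Delta I\le\frac{3N}4+\sqrt{\Big(1+\frac3N\Big)\frac W3}\le\sqrt{\frac W3}+\frac{3N}4+\frac{\sqrt{3W}}{2N}.
\]
The choice $N=W^{1/4}$ completes the proof.

\section{Proof of Lemma~\ref{l:lam}}\label{a:lam}

We borrow the geometry of twinned laminates from the theory of martensite \cite{BJ,Bhatt}. The use of divergence-free flows to build laminates that preserve volume follows Ref.~\cite{MS}. What we need in addition is a single laminate, fixed in the material, that works for all $t$.

\emph{One twinning step.} For $i<j$, let $\mathcal T_{ij}$ replace $\Delta=\Gamma_i-\Gamma_j$ by $\ln\cosh\Delta$, keeping $\Gamma_i+\Gamma_j$ and any other component fixed. Put
\[
\GG=e^{2\diag\bm\Gamma},\qquad \GG'=e^{2\diag\mathcal T_{ij}\bm\Gamma},\qquad
\mathsf N_\pm=\Id\pm\beta\,\mathbf e_i\mathbf e_j^T,\qquad \beta=\tanh\Delta .
\]
The $(i,j)$ block of $\mathsf N_\pm^T\GG'\mathsf N_\pm$ is
\[
e^{\Gamma_i+\Gamma_j}\begin{bmatrix}\cosh\Delta&\pm\sinh\Delta\\ \pm\sinh\Delta&\cosh\Delta\end{bmatrix}.
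\]
It has eigenvalues $e^{2\Gamma_i}$ and $e^{2\Gamma_j}$, with eigenvectors along the two diagonals. Therefore
\begin{equation}\label{eq:twin}
\mathsf N_\pm^T\GG'\mathsf N_\pm=\mathsf R_\pm^T\GG\,\mathsf R_\pm ,
\end{equation}
where $\mathsf R_\pm$ are rotations through $45^\circ$ that do not depend on $\bm\Gamma$.

\emph{Iteration.} Starting from $\bm\Gamma^0(t)=\bm\Gamma(t)$, apply the maps $\mathcal T_{ij}$ cyclically to obtain $\bm\Gamma^1,\bm\Gamma^2,\dots$. Let $\GG_k=e^{2\diag\bm\Gamma^k}$, and let $\beta_k(t)$ be the shear belonging to the step from $k-1$ to $k$. Note that $\beta_k(0)=0$.

We have $0\le\ln\cosh\Delta<|\Delta|$ for $\Delta\ne0$. A full cycle therefore strictly decreases the norm of every non-zero vector with zero sum. By compactness, $\bm\Gamma^k\to0$ uniformly in $t$. The derivative of a cycle at the origin is the product of the orthogonal projections onto the subspaces $\Gamma_i=\Gamma_j$, and has norm less than one on zero-sum vectors. The same is then true of its derivative near the origin. Hence $\bm\Gamma^k$, $\GG_k-\Id$ and $\beta_k$ tend to zero geometrically in $C^1[0,1]$.

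\emph{A localised laminate.} Let $\mathcal U$ be a bounded open set and let $\mathbf u,\mathbf n$ be orthonormal vectors. Choose a cutoff $\chi\in C_c^\infty(\mathcal U)$, with $0\le\chi\le1$, that equals one on an open set filling most of $\mathcal U$. Choose a smooth periodic function $\Psi$ with $|\Psi''|\le1$ and $\Psi''=\pm1$ on open intervals filling most of a period. Set
\[
\psi=\epsilon^2\chi(\bx)\,\Psi(\mathbf n\cdot\bx/\epsilon),\qquad
\mathbf w=(\mathbf n\cdot\nabla\psi)\,\mathbf u-(\mathbf u\cdot\nabla\psi)\,\mathbf n .
\]
The field $\mathbf w$ is divergence-free, with $|\mathbf w|=O(\epsilon)$ and $|\nabla\mathbf w|\le2$ for small $\epsilon$. Its flow $\Xi_\beta$ preserves volume and maps $\mathcal U$ onto itself. Where $\chi=1$ we have $\mathbf w=\epsilon\Psi'\mathbf u$. For small $\epsilon$ there are consequently disjoint open sets $\mathcal U_\pm\subset\mathcal U$, omitting an arbitrarily small fraction of $\mathcal U$, on which
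\[
\nabla\Xi_\beta=\Id\pm\beta\,\mathbf u\mathbf n^T\qquad\text{for all }|\beta|\le1 .
\]

\emph{Nesting.} Fix a depth $n$. For $k=n,n-1,\dots,0$ we construct smooth volume-preserving flows $\phi^k_t$, supported inside one cell, together with finitely many disjoint open sets called layers. On each layer of stage $k$, the gradient $\nabla\phi_t^k=\F(t)$ will be independent of position and will satisfy
\begin{equation}\label{eq:induct}
\F^T\GG_n\F=\mathsf O^T\GG_k\mathsf O
\end{equation}
for a constant rotation $\mathsf O$. For $k=n$ we take the identity map, $\mathsf O=\Id$, and the interior of the cell as the only layer.

Given stage $k$, let $(i,j)$ be the pair used in the step from $k-1$ to $k$. In each layer $\mathcal U$ place a localised laminate with $\mathbf u=\mathsf O^T\mathbf e_i$ and $\mathbf n=\mathsf O^T\mathbf e_j$, omitting a fraction at most $n^{-2}$. Define
\[
\phi_t^{k-1}=\phi_t^k\circ\Xi_{\beta_k(t)},
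\]
and take the sets $\mathcal U_\pm$ as the new layers. Because $\Xi_\beta$ preserves $\mathcal U$, the new gradient on $\mathcal U_\pm$ is $\F\,\mathsf O^T\mathsf N_\pm\mathsf O$. By Eq.~\eqref{eq:twin}, it satisfies Eq.~\eqref{eq:induct} at stage $k-1$, with the rotation $\mathsf R_\pm\mathsf O$.

This step adds $\dot\beta_k\,(\F\mathbf w)\circ(\phi_t^k)^{-1}$ to the velocity, and hence $\dot\beta_k\,\F(\nabla\mathbf w)\F^{-1}$ to its gradient. Since $\sum_k\|\beta_k\|_{C^1}<\infty$, the matrices $\F$, $\F^{-1}$ and $\dot\F$ are bounded on all layers, independently of $n$. The velocity gradient of $\phi^0_t$ is therefore bounded everywhere, also independently of $n$.

The final layers omit a volume fraction at most $1/n$. On them, Eq.~\eqref{eq:induct} reads
\[
\CG=\mathsf O^T\GG_0\mathsf O-\F^T(\GG_n-\Id)\F ,
\]
and the last term tends to zero in $C^1[0,1]$ as $n\to\infty$. Extending $\phi^0_t$ periodically proves the lemma.

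\end{document}
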